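\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nn}{\mathsf{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\allowdisplaybreaks

\begin{document}

\title{Accelerated Distributed Zeroth-Order Optimization with Compressed Communication on Every Convex Body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a general constraint set, a smooth convex function cannot be minimized at the accelerated rate if one counts gradients. We prove that it can if one counts function values or transmitted bits. Let $L$ be the affine-invariant smoothness constant of the objective on a convex body in $\R^d$. Accuracy $\varepsilon$ is reached with $\Ot(d\sqrt{L/\varepsilon})$ feasible evaluations and as many bits per link, whatever the body. Up to logarithms this is the optimal evaluation complexity of the Euclidean ball, and it improves the general bound $\Ot(\min\{dL/\varepsilon,d^2\})$ whenever $1\ll L/\varepsilon\ll d^2$. For $n$ heterogeneous agents with noise level $\sigma$, the proposed algorithm (Acc-Com-ZO) uses $\Ot(nd+d\sqrt{nL/\varepsilon}+d\sigma^2/\varepsilon^2)$ evaluations in total. The result extends to H\"older continuous gradients. Local computation is not counted.
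\end{abstract}

\section{Introduction}
In many multi-agent systems, each agent can simulate or measure its own cost but cannot differentiate it, and the links carry few bits. Two resources then determine the cost of cooperative optimization: function evaluations and communication.

In Euclidean geometry the first resource is well understood. Accelerated random search minimizes an $L$-smooth convex function, started at unit distance from a minimizer, with $\mathcal O(d\sqrt{L/\varepsilon})$ evaluations \cite{ns}. Dorn et al.\ \cite{dorn} recently showed that this order is necessary until it saturates at $d^2$. Noise of size $\sigma$ adds a term $d\sigma^2/\varepsilon^2$ \cite{duchi,gdg}.

For the second resource, the standard device is to compress the difference between a vector and a shared reference \cite{choco}. This is compatible with Euclidean acceleration \cite{canita}. Hua, Liu, Hong and Ren \cite{hua} combined it with two-point gradient estimates for constrained stochastic problems. Their error bound after $T$ iterations has order $d^2/\sqrt T$, multiplied by a penalty that grows as the compression becomes coarser. Later work treats nonconvex \cite{wang26} and online \cite{yang26} problems. These analyses are Euclidean, and they regard partial gradient information as a loss to be contained.

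The constraints in \cite{hua} raise a question that Euclidean analysis does not answer. On a box, a polytope or a matrix ball, Euclidean constants can overstate the difficulty by a power of $d$. The intrinsic smoothness constant $L$ is measured in the norm generated by the constraint set $\Omega$ itself. The Frank--Wolfe method then needs $\mathcal O(L/\varepsilon)$ gradients \cite{jaggi}. Affine-invariant accelerated methods pay a regularity constant of $\Omega$, which can have order $d$ \cite{agj}. This is unavoidable: on the cube, deterministic first-order methods need $\min\{L/\varepsilon,d\}$ gradients, up to a logarithm \cite{gn}. Known ways around this obstacle use explicit matrix structure \cite{sherman,st}. Table \ref{tab} converts these guarantees into function values. To our knowledge, the best bound available on a general convex body has been $\Ot(\min\{dL/\varepsilon,d^2\})$.

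\begin{table}[h]
\caption{Evaluations for one smooth deterministic objective, $\varepsilon\le L$, logarithms omitted}\label{tab}
\centering
\begin{tabular}{lll}\hline
Method & Geometry & Evaluations\\\hline
Accelerated random search \cite{ns} & Euclidean & $d\sqrt{L/\varepsilon}$\\
Frank--Wolfe \cite{jaggi} with finite differences & any convex body & $dL/\varepsilon$\\
Affine-invariant acceleration \cite{agj} with finite differences & any convex body & $d^{3/2}\sqrt{L/\varepsilon}$\\
Localization by function values \cite{protasov} & any convex body & $d^2$\\
This paper & any convex body & $d\sqrt{L/\varepsilon}$\\\hline
\end{tabular}
\end{table}

We show that the obstacle disappears once a method stops acquiring whole gradients at every step. The contributions are the following.
\begin{enumerate}
\item We prove an accelerated bound with no dependence on the shape of $\Omega$ (Theorem \ref{main}). For smooth minimization from function values, no convex body is harder than the Euclidean ball by more than logarithmic factors. At $L/\varepsilon=d$ the general bound falls from $d^2$ to $d^{3/2}$.
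\item The theorem covers heterogeneous agents on any connected graph, stochastic oracles and H\"older gradients. In the smooth case the work per agent gains a factor $\sqrt n$ in the accelerated term and a factor $n$ in the noise term.
\item For smooth deterministic objectives, $\Ot(d\sqrt{L/\varepsilon})$ bits per link suffice for any number of agents (Corollary \ref{bits}). Strongly convex problems are solved with square-root dependence on the condition number in any norm (Corollary \ref{strong}).
\end{enumerate}

The method borrows the entropic mirror map \cite{be}, the Dantzig selector \cite{ct}, randomized multilevel debiasing \cite{rg}, the snapshot coupling of accelerated variance reduction \cite{katyusha,mig}, and Nesterov's treatment of H\"older gradients \cite{universal}. Sketches of gradient differences appear in \cite{sega}. Compressed sensing of gradients has been used under sparsity assumptions \cite{wdbs,congo}. We assume no sparsity. Convexity and smoothness place each gradient difference in a small multiple of the polar of $\Omega$, and this is enough to estimate it from polylogarithmically many values on average.

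\textit{Notation:} $|\cdot|$ is the Euclidean norm and $U$ is a standard Gaussian vector in $\R^d$, $d\ge2$. A convex body is a compact convex set with nonempty interior. For a convex set $W$ with $0$ in its interior, $\|x\|_W=\inf\{t>0:x\in tW\}$. A probability measure is isotropic if it has mean zero and identity covariance. The convex conjugate of $\phi$ is $\phi^*$, and $\KL$ is relative entropy. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbol $\Ot$ hides polylogarithmic factors.

\section{Problem Formulation and Preliminaries}
\subsection{The distributed problem}
A network of $n$ agents knows a convex body $\Omega\subset\R^d$ and must solve
\begin{equation}
f_{\min}=\min_{x\in\Omega}f(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad f_i(x)=\E\,F_i(x,\xi_i).
\end{equation}
Agent $i$ can draw independent samples $\xi_i$. As in the mini-batch model of \cite{hua}, it can evaluate $F_i(\cdot,\xi_i)$ at several points of $\Omega$ with the same sample. Every value counts as one evaluation.

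Let $\|\cdot\|$ be the norm with unit ball $\Omega-\Omega$. Then $\Omega$ has diameter one, and the dual norm is
\[
\|g\|_*=\max_{u,u'\in\Omega}\ip{g}{u-u'}.
\]

\begin{assum}\label{a1}
The communication graph is undirected and connected. The agents know a spanning tree and share a source of randomness independent of their samples.
\end{assum}
\begin{assum}\label{a2}
Each $f_i$ is convex. For some $\nu\in(0,1]$ and all $x,x'\in\Omega$, $\|\nabla f_i(x)-\nabla f_i(x')\|_*\le L\|x-x'\|^\nu$.
\end{assum}
\begin{assum}\label{a3}
The gradients $\nabla F_i(\cdot,\xi_i)$ exist on $\Omega$ and share a known modulus of continuity. They satisfy $\|\nabla F_i(x,\xi_i)\|_*\le G$ and $\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|_*\le\sigma$ for all $x$ and $\xi_i$.
\end{assum}

\begin{rem}
The smooth case is $\nu=1$. If the gradients are $L_0$-Lipschitz in some norm in which $\Omega$ has diameter $D$, then one may take $L=L_0D^2$. A bound in terms of $L$ therefore holds for all norms at once. The constant $G$ will enter only through logarithms.
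\end{rem}

Fix an accuracy $\varepsilon\in(0,G]$. We assume $\sigma\ge\varepsilon$, since replacing $\sigma$ by $\max\{\sigma,\varepsilon\}$ changes our bounds only by a constant factor. For a sufficiently large absolute constant $C_1$, put
\begin{equation}\label{basic}
\ell=\log\frac{2nd(G+L+\sigma)}{\varepsilon},\qquad q=\lceil C_1\ell\rceil,\qquad \zeta=\frac{\varepsilon}{100\,d\sqrt q},\qquad J=\lceil\log_2d\rceil .
\end{equation}

\subsection{Probes and readouts}
Let $x$ be an interior point of $\Omega$ and $v$ a direction known to all agents. To \emph{probe} $v$, agent $i$ computes $[F_i(x+hv,\xi_i)-F_i(x,\xi_i)]/h$. It takes $h>0$ so small that $x+hv\in\Omega$ and the quotient is within $\zeta/(2d)$ of $\ip{\nabla F_i(x,\xi_i)}{v}$. It rounds the quotient to the nearest multiple of $\zeta/d$ and broadcasts it along the tree. A probe has error at most $\zeta/d$. It costs one evaluation beyond the value at $x$, and $\mathcal O(\log(2+dG\|v\|/\zeta))$ bits on each tree edge.

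Fix an Auerbach basis, that is, biorthogonal bases $(b_k)$, $(b_k')$ with $\|b_k\|=\|b_k'\|_*=1$. A \emph{readout} probes $b_1,\dots,b_d$ and uses the answers as coefficients of $b_1',\dots,b_d'$. The result is within $\zeta$ of $\nabla F_i(x,\xi_i)$ in $\|\cdot\|_*$.

\subsection{Local geometry of the constraint set}
Let $\mu_0$ be the uniform distribution on $\Omega$. For $\theta\in\R^d$ define
\[
\Psi(\theta)=\log\int e^{\ip\theta x}\mu_0(dx),\qquad \mu_\theta(dx)=e^{\ip\theta x-\Psi(\theta)}\mu_0(dx),\qquad z_\theta=\int x\,\mu_\theta(dx).
\]
The point $z_\theta$ lies in the interior of $\Omega$. Put
\[
\Lambda_\theta(v)=\log\int e^{\ip v{x-z_\theta}}\mu_\theta(dx),\qquad p_\theta(v)=\max_{u\in\Omega}\ip v{u-z_\theta}.
\]
Both functions are convex, and $0\le\Lambda_\theta\le p_\theta\le\|\cdot\|_*$. The means of two probability measures on $\Omega$ differ in $\|\cdot\|$ by at most their total variation distance. Since $\Lambda_\theta(v)=\KL(\mu_\theta\|\mu_{\theta+v})$, Pinsker's inequality gives
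\begin{equation}\label{pinsker}
\Lambda_\theta(v)\ge2\|z_{\theta+v}-z_\theta\|^2 .
\end{equation}

The cost of a noisy mirror step $v$ is $\Lambda_\theta(v)$. In isotropic coordinates, the usual quadratic bound on this cost holds only for $|v|\le c$. Our steps are occasionally of length nearly $\sqrt d$, so we need a much larger region. The following lemma, proved in Appendix A, provides one.

\begin{lem}\label{geom}
There is $\Gamma=C\log^2d\ge1$ with the following property. Let $\mu$ be an isotropic log-concave measure with compact support $\mathcal K\subset\R^d$. Put $\Lambda(v)=\log\int e^{\ip vx}d\mu$ and $p(w)=\max_{x\in\mathcal K}\ip wx$. Then there is a norm $\Nn$ such that
\begin{enumerate}
\item[(a)] $\E\,\Nn(U)\le\Gamma$, and $\Nn(v)\le2\Gamma|v|$ for all $v$;
\item[(b)] $\ip wv\le p(w)\Nn(v)$ for all $v,w$;
\item[(c)] $\Lambda(v)\le\Gamma|v|^2$ whenever $\Nn(v)\le1$.
\end{enumerate}
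\end{lem}

\begin{exmp}[Boxes]\label{box}
If $\Omega$ is a box, then $\mu_\theta$ is a product measure with explicit means and variances. After standardizing each coordinate, one can take $\Nn(v)=C\max_k|v_k|$.
\end{exmp}

\section{An Accelerated Zeroth-Order Algorithm with Compressed Communication}
\subsection{A compressor that uses only function values}
Suppose that all agents know $\theta$, an interior point $x$, and a reference vector $g_i$ with $\|g_i\|_*\le G+\zeta$. They wish to estimate the innovation
\[
r=\nabla F_i(x,\xi_i)-g_i ,
\]
which no agent knows. In this subsection we use affine coordinates in which $\mu_\theta$ is isotropic, with gradients transformed dually. This does not affect $\|\cdot\|$, $\|\cdot\|_*$, $p_\theta$ or $\Lambda_\theta$. A standard deviation is at most the range, so in these coordinates
\begin{equation}\label{norms}
|w|\le\|w\|_*\quad\text{and, by duality,}\quad\|v\|\le|v|.
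\end{equation}

Let $\Nn$ be the norm of Lemma \ref{geom} for $\mu_\theta$. Set $r_0=0$. For $1\le j<J$, \emph{level $j$} draws $k=q2^j$ shared independent standard Gaussian directions $U_1,\dots,U_k$ and probes them. Subtracting the known quantities $\ip{g_i+r_{j-1}}{U_a}$ leaves numbers $Y_a$ with $|Y_a-\ip{r-r_{j-1}}{U_a}|\le\zeta$. Every agent computes
\begin{align}
\tilde r_j&=r_{j-1}+\frac1k\sum_{a=1}^kY_aU_a,\qquad
\lambda_j=5\Gamma2^{-j/2}\Big(\frac1k\sum_{a=1}^kY_a^2\Big)^{1/2}+8\Gamma\sqrt q\,\zeta,\nonumber\\
r_j&\in\arg\min\big\{p_\theta(v):\ \|v\|_*\le3G,\ \ \Nn(v-\tilde r_j)\le\lambda_j\big\},\label{decode}
\end{align}
with $r_j=0$ if the program is infeasible. \emph{Level $J$} is a readout, and $r_J$ is its result minus $g_i$. All levels use the same sample $\xi_i$. Coordinates, norms and minimizers are selected by fixed measurable rules common to all agents.

The agents draw an independent shared depth $M\in\{0,\dots,J\}$ with $\mathbb P(M\ge j)=2^{-j}$. They run only the levels $j\le M$ and return
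\begin{equation}\label{comp}
\hat r=\sum_{j=1}^M2^j(r_j-r_{j-1}).
\end{equation}

\begin{lem}\label{est}
Condition on $\xi_i$. The compressor uses $\mathcal O(\ell^2)$ evaluations and $\mathcal O(\ell^3)$ bits per edge in expectation, and $\|\E\hat r-r\|_*\le\zeta$. There is $\kappa=\kappa(d)$ with $1\le\kappa\le C\log^7d$ such that, for every $\rho\ge\max\{p_\theta(r),\varepsilon\}$,
\begin{equation}\label{estbound}
\E\,\Lambda_\theta(\alpha\hat r)\le\kappa\alpha^2\rho^2+|\alpha|\zeta\qquad\text{whenever }|\alpha|\kappa\rho\le1 .
\end{equation}
\end{lem}

The proof is in Appendix B. The compressor does not need to know $\rho$. Its error shrinks with the innovation, and this is what permits acceleration.

\subsection{The algorithm}
Set $m=nd$, $P=\lceil\log_2(2G/\varepsilon)\rceil$, and
\begin{equation}\label{param}
S=\Bigg\lceil4+\frac{10^6\kappa\ell}{n}\bigg[\Big(\frac{n^\nu L}{\varepsilon}\Big)^{\frac2{1+3\nu}}+\frac{\sigma^2}{\varepsilon^2}\bigg]\Bigg\rceil,\qquad
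\tau=\frac2S,\qquad\eta=\frac{20\log(20G/\varepsilon)}{nS\varepsilon}.
\end{equation}

\noindent\textbf{Algorithm 1 (Acc-Com-ZO).} Start with $y$ equal to the centroid of $\Omega$. Run $P$ phases and output $y$. A \emph{phase} resets $\theta$ to $0$, runs $S$ epochs, and then replaces $y$ by the average of the $S$ epoch outputs. An \emph{epoch} is as follows.
\begin{enumerate}
\item Each agent $i$ draws a fresh sample and broadcasts a readout $g_i$ at $y$. Put $\bar g=\frac1n\sum_ig_i$ and $\theta_0=\theta$. Within the epoch write $x_t=(1-\tau)y+\tau z_{\theta_t}$.
\item For $t=0,\dots,m-1$, choose an agent $i$ uniformly using the shared randomness. It draws a fresh sample, and the compressor at $(\theta_t,x_t,g_i)$ returns $\hat r_t$. Everyone sets
\[
\theta_{t+1}=\theta_t-\eta(\bar g+\hat r_t).
\]
\item The output of the epoch is $\frac1m\sum_{t=1}^mx_t$. It becomes the new $y$, and $\theta_m$ becomes the new $\theta$.
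\end{enumerate}

All agents hold identical iterates. Every base point is interior, so all probes are feasible.

\section{Main Results}
\subsection{Convergence analysis}
\begin{thm}\label{main}
Let $\Omega\subset\R^d$ be any convex body and let Assumptions \ref{a1}--\ref{a3} hold. Algorithm 1 gives all agents the same point $y\in\Omega$ with $\E f(y)-f_{\min}\le\varepsilon$. Put
\begin{equation}
N=nd+d\Big(\frac{n^\nu L}{\varepsilon}\Big)^{\frac2{1+3\nu}}+\frac{d\sigma^2}{\varepsilon^2}.
\end{equation}
In expectation, each agent makes at most $C\ell^{11}N/n$ evaluations, and each edge carries at most $C\ell^{12}N$ bits. The constant $C$ is absolute. In the smooth case, $N=nd+d\sqrt{nL/\varepsilon}+d\sigma^2/\varepsilon^2$.
\end{thm}

The proof uses the Bregman divergences $B_i(x',x)=f_i(x')-f_i(x)-\ip{\nabla f_i(x)}{x'-x}\ge0$, their average $B=\frac1n\sum_iB_i$, and the auxiliary constants
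\[
\bar L=\frac1{64\kappa\tau\eta},\qquad\delta=\frac{\tau\varepsilon}{40}.
\]
Since $\log(20G/\varepsilon)\le3\ell$ and $\sigma\ge\varepsilon$, the choices \eqref{param} give
\begin{equation}\label{cons}
\tau\le\frac12,\qquad\eta\le\frac{60\ell}{nS\varepsilon},\qquad144\kappa\eta\sigma^2\le\frac\varepsilon{20},\qquad\bar L\tau^2=\frac{\tau}{64\kappa\eta}\ge4\delta .
\end{equation}
The next lemma bounds the innovation by a Bregman divergence. Its proof is in Appendix C.

\begin{lem}\label{innov}
For all $x,x'\in\Omega$,
\begin{equation}\label{upper}
B_i(x',x)\le\frac{\bar L}2\|x'-x\|^2+\delta .
\end{equation}
At step $t$ of an epoch, the innovation $r$ of agent $i$ satisfies, for every sample,
\begin{equation}\label{rho}
p_{\theta_t}(r)\le\rho_i:=\sqrt{2\bar L\,(B_i(y,x_t)+\delta)}+3\sigma\le2\bar L\tau+3\sigma .
\end{equation}
\end{lem}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Let $x^\star$ minimize $f$ and put $\beta=\varepsilon/(20G)$. Let $u$ be the centroid of $(1-\beta)x^\star+\beta\Omega$, so that $f(u)\le f_{\min}+\varepsilon/20$. This subset of $\Omega$ has $\mu_0$-measure $\beta^d$. Jensen's inequality on it shows that
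\[
V(\theta):=\Psi(\theta)-\ip\theta u+d\log(1/\beta)\ge0,\qquad V(0)=d\log(1/\beta).
\]
From the definitions,
\begin{equation}\label{ident}
V(\theta+v)=V(\theta)+\ip v{z_\theta-u}+\Lambda_\theta(v).
\end{equation}

\emph{The noise in one step.} Let $\E_t$ denote expectation given everything before step $t$ of the current epoch. Write $z=z_{\theta_t}$, $z^+=z_{\theta_{t+1}}$, $g=\bar g+\E_t\hat r_t$ and $e=\hat r_t-\E_t\hat r_t$. Lemma \ref{est} gives $\|g-\nabla f(x_t)\|_*\le\zeta$. By \eqref{cons} and \eqref{rho}, we have $\rho_i\ge\varepsilon$ and $2\eta\kappa\rho_i\le\frac1{16}+6\kappa\eta\sigma\le1$. Thus \eqref{estbound} applies with $\alpha=\pm2\eta$. By convexity of $\Lambda_{\theta_t}$,
\begin{equation}\label{noise}
\E_t\Lambda_{\theta_t}(-\eta e)\le\tfrac12\E_t\Lambda_{\theta_t}(-2\eta\hat r_t)+\tfrac12\E_t\Lambda_{\theta_t}(2\eta\hat r_t)\le4\kappa\eta^2\E_t\rho_i^2+2\eta\zeta .
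\end{equation}
Moreover $\E_t\rho_i^2\le4\bar L(B(y,x_t)+\delta)+18\sigma^2$, so
\begin{equation}\label{cancel}
8\kappa\tau\eta\,\E_t\rho_i^2\le\tfrac12\big(B(y,x_t)+\delta\big)+\tau\varepsilon/20 .
\end{equation}

\emph{The mirror step.} The deterministic move $\eta g$ may be large, and the local geometry may change along it. We therefore apply the noise first. Put $\theta'=\theta_t-\eta e=\theta_{t+1}+\eta g$. Expanding $V(\theta')$ by \eqref{ident} around $\theta_t$ and around $\theta_{t+1}$ gives
\[
\eta\ip g{z^+-u}+\Lambda_{\theta_{t+1}}(\eta g)=V(\theta_t)-V(\theta_{t+1})-\eta\ip e{z-u}+\Lambda_{\theta_t}(-\eta e).
\]
By \eqref{pinsker},
\[
\|z^+-z\|^2\le2\|z^+-z_{\theta'}\|^2+2\|z_{\theta'}-z\|^2\le\Lambda_{\theta_{t+1}}(\eta g)+\Lambda_{\theta_t}(-\eta e).
\]
Combine these relations with $\E_te=0$, \eqref{noise} and $\|z^+-u\|\le1$ to obtain
\begin{equation}\label{mirror}
\E_t\big[\eta\ip{\nabla f(x_t)}{z^+-u}+\|z^+-z\|^2\big]\le V(\theta_t)-\E_tV(\theta_{t+1})+8\kappa\eta^2\E_t\rho_i^2+5\eta\zeta .
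\end{equation}

\emph{The objective.} Since $x_{t+1}-x_t=\tau(z^+-z)$ and $\bar L\tau^2/2\le\tau/\eta$, inequality \eqref{upper} yields
\[
f(x_{t+1})\le f(x_t)+\tau\ip{\nabla f(x_t)}{u-z}+\frac\tau\eta\Big[\eta\ip{\nabla f(x_t)}{z^+-u}+\|z^+-z\|^2\Big]+\delta .
\]
Also $\tau(u-z)=\tau(u-x_t)+(1-\tau)(y-x_t)$. Convexity therefore gives
\[
f(x_t)+\tau\ip{\nabla f(x_t)}{u-z}\le\tau f(u)+(1-\tau)\big[f(y)-B(y,x_t)\big].
\]
Insert \eqref{mirror} and \eqref{cancel}. Because $1-\tau\ge\frac12$, the negative Bregman term absorbs the one in \eqref{cancel}. The remaining errors are $\tau(f(u)-f_{\min})$, $\tau\varepsilon/20$, $5\tau\zeta$ and $3\delta/2$. Each is at most $\tau\varepsilon/20$. Hence
\begin{equation}\label{onestep}
\E_tf(x_{t+1})-f_{\min}\le(1-\tau)\big(f(y)-f_{\min}\big)+\frac\tau\eta\big[V(\theta_t)-\E_tV(\theta_{t+1})\big]+\frac{\tau\varepsilon}5 .
\end{equation}

\emph{Epochs and phases.} Within a phase, let $\Delta_s\ge0$ and $V_s\ge0$ be the expectations of $f(y)-f_{\min}$ and $V(\theta)$ after $s$ epochs. Averaging \eqref{onestep} over $t$ gives
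\[
\Delta_s\le(1-\tau)\Delta_{s-1}+\frac\tau{m\eta}(V_{s-1}-V_s)+\frac{\tau\varepsilon}5 .
\]
Sum over $s$ and divide by $\tau S=2$:
\[
\frac1S\sum_{s=1}^S\Delta_s\le\frac{\Delta_0}2+\frac{d\log(1/\beta)}{m\eta S}+\frac\varepsilon5=\frac{\Delta_0}2+\frac\varepsilon4 .
\]
By convexity this bounds the expected error at the end of the phase. The initial error is at most $G$, so the final expected error is at most $2^{-P}G+\varepsilon/2\le\varepsilon$.

\emph{Cost.} There are $PS$ epochs, each with $n$ readouts and $nd$ calls of the compressor. By Lemma \ref{est}, the expected number of evaluations is $\mathcal O(\ell^3ndS)=\mathcal O(\ell^{11}N)$, shared equally among the agents. The bit count has one more factor $\ell$.
\end{IEEEproof}

\subsection{Communication and strong convexity}
The agents can exchange the gain in evaluations for communication that depends only logarithmically on their number.

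\begin{corollary}\label{bits}
Under Assumptions \ref{a1}--\ref{a3}, expected accuracy $\varepsilon$ can be reached with
\[
\Ot\Big(d+d(L/\varepsilon)^{\frac2{1+3\nu}}+d\sigma^2/\varepsilon^2\Big)
\]
expected evaluations per agent and expected bits per edge.
\end{corollary}
\begin{IEEEproof}
Apply Theorem \ref{main} to one virtual agent with sample function $\frac1n\sum_iF_i(\cdot,\xi_i)$, which satisfies the same assumptions. To probe it, all agents compute their rounded quotients in the same direction. They add the corresponding integers along the tree and broadcast the sum. The average has the required accuracy, and each message grows by $\mathcal O(\log n)$ bits.
\end{IEEEproof}

\begin{corollary}\label{strong}
Suppose in addition that the oracles are deterministic. Let $\|\cdot\|_0$ be any norm in which the gradients $\nabla f_i$ are $L_0$-Lipschitz, $f$ is $\lambda$-strongly convex, and $\Omega$ has diameter $D$. For every integer $k\ge1$, the agents can find, with probability at least $3/4$, a point within distance $2^{-k}D$ of the minimizer. The expected total number of evaluations is
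\[
\Ot\big(nd+d\sqrt{nL_0/\lambda}\big),
\]
where the hidden factor is polynomial in $k$ and in the logarithms of the parameters.
\end{corollary}
\begin{IEEEproof}
Suppose that $x\in\Omega$ and $\|x-x^\star\|_0\le R$. On the convex body $\{u\in\Omega:\|u-x\|_0\le R\}$, Assumption \ref{a2} holds with $\nu=1$ and $L=4L_0R^2$. Apply Theorem \ref{main} there with $\varepsilon=\lambda R^2/(32k)$, enlarging $G$ if needed. By Markov's inequality the error is at most $\lambda R^2/8$ with probability at least $1-1/(4k)$. The new point is then within $R/2$ of $x^\star$. Start with $R=D$ and repeat $k$ times.
\end{IEEEproof}

\begin{rem}[Optimality]
Take one deterministic smooth objective. Dorn et al.\ \cite{dorn} consider convex functions that are $L$-smooth in the Euclidean norm and have a global minimizer in the unit ball. They prove that randomized methods with exact values need order $d\min\{\sqrt{L/\varepsilon},d\}$ evaluations. Together with Theorem \ref{main} and \cite{protasov}, this identifies the worst-case complexity over all convex bodies, up to logarithms. The order is the same on the cube. Indeed, by Kashin's theorem \cite{kashin}, some linear image of the cube in $\R^{\lfloor d/2\rfloor}$ lies between the Euclidean balls of radii $1$ and $C$, and composition with this map transfers the hard instances.
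\end{rem}

\begin{rem}[The role of compression]
Let $\Omega$ be the cube and $1\ll L/\varepsilon\le d$. By \cite{gn}, a deterministic first-order method run with full finite-difference gradients spends $dL/\varepsilon$ evaluations, up to a logarithm. Algorithm 1 saves a factor $\sqrt{L/\varepsilon}$, up to logarithms, by visiting more points and learning little at each. When cost is measured in values or bits, suitable compression therefore improves the convergence exponent.
\end{rem}

\section{Scope and Limitations}
The results concern evaluations and bits, and we report no experiments. On boxes, Example \ref{box} makes the algorithm explicit and \eqref{decode} is a linear program. On a general body, our construction of $\Nn$ uses exponentially large nets, and we do not claim polynomial running time. Unlike \cite{hua}, we design the compressor, use shared randomness and tree broadcasts, and assume bounded noise. The number of sequential rounds and the logarithmic factors are not optimized. We prove no matching lower bound for the dependence on $n$ or for $\nu<1$.

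\section*{Appendix}
We use the following known results.

\noindent\textbf{Fact 1.} Let $X$ be isotropic and log-concave in $\R^d$, and let $\phi:\R^d\to[0,\infty)$ be convex and positively homogeneous. Then
\[
(C\log d)^{-1}\,\E\phi(U)\le\E\phi(X)\le C\log d\;\E\phi(U).
\]
This is \cite[Theorem 1.5]{bk} combined with \cite{klartag}. The upper bound goes back to Eldan and Lehec \cite{el}.

\noindent\textbf{Fact 2.} A log-concave density on $\R^k$ with covariance $A$ is bounded by $C_s^k(\det A)^{-1/2}$, where $C_s\ge1$ is absolute. This is the slicing theorem \cite{kl}, in its equivalent form for densities \cite{bgvv}.

\noindent\textbf{Fact 3.} Marginals and convolutions of log-concave functions are log-concave. A density on $\R$ proportional to $e^{-(t-t_0)^2/a}$ times a log-concave function has variance at most $a/2$. If $X$ is isotropic and log-concave, then $\log\E e^{\ip vX}\le C|v|^2$ for $|v|\le c$. See \cite{bl,bgvv}.

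\subsection{Proof of Lemma \ref{geom}}
We cover the level sets of $\Lambda^*$ and then apply chaining. Covering estimates of this kind are the subject of the dual Sudakov program of Mendelson, Milman and Paouris \cite{mmp}. The idea of paying entropy to reduce covariance also appears in \cite{eldan}. Two auxiliary lemmas are needed. Put $a_0=300C_s^2$.

\begin{lem}\label{cov}
If $\omega$ is a log-concave probability measure with covariance eigenvalues $a_1,\dots,a_d$, then
\[
\sum_{a_i>a_0}\log(a_i/a_0)\le2\KL(\omega\|\mu).
\]
\end{lem}
\begin{IEEEproof}
Assume that the right side is finite and that $k\ge1$ eigenvalues exceed $a_0$. Let $\varphi$ and $\psi$ be the marginal densities of $\omega$ and $\mu$ on the span of the corresponding eigenvectors. Write $H$ for differential entropy. Jensen's inequality gives $\int\varphi\log(\sqrt\psi/\varphi)\le\log\int\sqrt\psi$. Since taking marginals does not increase relative entropy,
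\[
H(\varphi)\le\KL(\omega\|\mu)+2\log\int\sqrt\psi .
\]
Log-concavity gives $\sqrt{\psi(x)\psi(x')}\le\psi((x+x')/2)$. Integrating in $x$ and optimizing over $x'$ yields $\int\sqrt\psi\le2^k(\sup\psi)^{-1/2}$. As $\psi$ is isotropic, $-\log\sup\psi\le H(\psi)\le\frac k2\log(2\pi e)$. On the other hand, Fact 2 gives
\[
H(\varphi)\ge-\log\sup\varphi\ge\frac12\sum_{a_i>a_0}\log a_i-k\log C_s .
\]
The claim follows because $32\pi eC_s^2\le a_0$.
\end{IEEEproof}

\begin{lem}\label{shift}
There is an absolute $c_0>0$ with the following property. If $W$ is a closed symmetric convex neighborhood of $0$ and $\E\|U\|_W\le c_0/\log d$, then
\[
\mu(y+W)\ge\tfrac14e^{-6\Lambda^*(y)}\qquad\text{for all }y\in\R^d .
\]
\end{lem}
\begin{IEEEproof}
Choose $\chi\in C^1(\R)$ that vanishes on $(-\infty,a_0]$, with $0\le\chi'(a)\le1/a$ for $a>0$ and $\chi'(a)=1/a$ for $a\ge2a_0$. Fix $v\in\R^d$. For a probability measure $\omega$ on $\mathcal K$ define
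\[
\Phi(\omega)=\int\ip vx\,d\omega-\KL(\omega\|\mu)-\tr\chi(\Cov\omega).
\]
This functional is weakly upper semicontinuous on a weakly compact set, so it has a maximizer $\omega$. Let $b$ and $A$ be its mean and covariance. The tilt $\tilde\omega\propto e^{\ip vx/3}\mu$ is log-concave, and Lemma \ref{cov} applies to it. Hence
\begin{equation}\label{var}
\ip vb-\KL(\omega\|\mu)\ge\Phi(\omega)\ge\Phi(\tilde\omega)\ge\int\ip vx\,d\tilde\omega-3\KL(\tilde\omega\|\mu)=3\Lambda(v/3).
\end{equation}

We claim that $\omega$ is log-concave and $A\preceq2a_0I$. Put $Q=\chi'(A)\succeq0$, which is the gradient of $\tr\chi$ at $A$, and let
\[
\phi(x)=\ip vx-(x-b)^{\mathsf T}Q(x-b).
\]
Take any $\omega'$ with $\KL(\omega'\|\mu)<\infty$ and set $\omega_s=(1-s)\omega+s\omega'$. Then
\[
\Cov\omega_s=A+s\int(x-b)(x-b)^{\mathsf T}d(\omega'-\omega)+\mathcal O(s^2).
\]
By convexity of relative entropy, as $s\downarrow0$,
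\[
0\ge\Phi(\omega_s)-\Phi(\omega)\ge s\Big[\int\phi\,d(\omega'-\omega)-\KL(\omega'\|\mu)+\KL(\omega\|\mu)\Big]+o(s).
\]
Thus $\omega$ maximizes $\int\phi\,d\omega'-\KL(\omega'\|\mu)$ over $\omega'$. The Gibbs variational principle gives $\omega\propto e^\phi\mu$, which is log-concave.

Suppose that $A$ has a unit eigenvector $w$ with eigenvalue $a>2a_0$. Then $Q\succeq ww^{\mathsf T}/a$. The marginal density of $\omega$ along $w$ is therefore $e^{-(t-\ip wb)^2/a}$ times a log-concave function. By Fact 3 its variance, which equals $a$, is at most $a/2$. This contradiction proves the claim.

By Fact 1 and Jensen's inequality,
\[
\int\|x-b\|_W\,d\omega\le C\log d\;\E\|A^{1/2}U\|_W\le C\sqrt{2a_0}\,c_0\le\tfrac12
\]
if $c_0$ is small enough. Hence $\omega(b+W)\ge\frac12$. Define $I_W(y)=-\frac12\log(4\mu(y+W))$. The data processing inequality for the event $b+W$ gives
\[
\KL(\omega\|\mu)\ge\omega(b+W)\log\frac1{\mu(b+W)}-\log2\ge I_W(b).
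\]
With \eqref{var}, this shows that $I_W^*(v)\ge3\Lambda(v/3)$ for every $v$. The function $I_W$ is proper and lower semicontinuous, and it is convex by Fact 3. Taking conjugates gives $I_W\le3\Lambda^*$, as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{geom}]
\emph{Covering.} For $k\ge1$ let $Z_k=\{\Lambda^*\le k\}$ and $R=C_2\sqrt k\log d$, with $C_2$ a large absolute constant. Suppose that $Z_k$ contains $\lfloor4e^{6k}\rfloor+1$ points $y_a$ with pairwise Euclidean distances greater than $R$. Put
\[
W=\big\{x:\ |\ip x{y_a-y_{a'}}|\le\tfrac R2|y_a-y_{a'}|\ \text{ for all }a\ne a'\big\}.
\]
The translates $y_a+W$ are disjoint. The Gaussian maximal inequality gives $\E\|U\|_W\le C\sqrt k/R\le c_0/\log d$. By Lemma \ref{shift}, each translate has measure at least $\frac14e^{-6k}$, which is impossible. Thus $Z_k$ has an $R$-net with at most $4e^{6k}$ points. It can be chosen greedily from a fixed countable dense set, which makes the construction measurable in $\mu$.

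\emph{Chaining.} For $0\le j\le J$ let $T_j=2^{-j}Z_{2^j}$. These sets decrease with $j$, because $\Lambda^*$ is convex and vanishes at $0$. Each $T_j$ has a net $\mathcal T_j$ of radius $R_j=C_22^{-j/2}\log d$ with $\log|\mathcal T_j|\le8\cdot2^j$. Fact 3 implies
\begin{equation}\label{small}
\Lambda^*(y)\ge c\min\{|y|,|y|^2\},
\end{equation}
so we may take $\mathcal T_0=\{0\}$. Let $E_j$ be the set of differences $a-a'$ with $a\in\mathcal T_j$, $a'\in\mathcal T_{j-1}$ and $|a-a'|\le2R_{j-1}$. Define
\[
\Nn_0(v)=\sum_{j=1}^J\max_{w\in E_j}|\ip vw|+R_J|v|.
\]
Since $\log|E_j|\le12\cdot2^j$ and $2^J\ge d$, each of the $J+1$ terms has Gaussian mean at most $C\log d$. Telescoping through the nearest net points gives
\begin{equation}\label{chain}
\ip vy\le\Nn_0(v)+R_j|v|\quad(y\in T_j),\qquad\ip vy\le\Nn_0(v)\quad(y\in T_J).
\end{equation}

Assume $\Nn_0(v)\le\frac14$. We bound $\Lambda(v)=\sup_y[\ip vy-\Lambda^*(y)]$ according to the value $k=\Lambda^*(y)<\infty$.
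\begin{itemize}
\item If $k\le1$, then \eqref{small} gives $k\ge c|y|^2$, so $\ip vy-k\le C|v|^2$.
\item If $2^{j-1}<k\le2^j$ with $1\le j\le J$, then $2^{-j}y\in T_j$. By \eqref{chain},
\[
\ip vy-k\le C_22^{j/2}|v|\log d-2^j/4\le C_2^2|v|^2\log^2d .
\]
\item If $k>2^J$, then $y/k\in T_J$ by convexity, so $\ip vy-k\le k/4-k<0$.
\end{itemize}

Finally set $\Nn(v)=4\Nn_0(v)+\|v\|_{\mathcal K}+\|-v\|_{\mathcal K}$. Property (c) has just been proved. Property (b) holds because $\ip wv\le p(w)\|v\|_{\mathcal K}$. For $X\sim\mu$ we have $\|X\|_{\mathcal K}\le1$, so Fact 1 gives $\E\|U\|_{\mathcal K}\le C\log d$. Thus $\E\,\Nn(U)\le C\log^2d$. For a unit vector $v$, conditioning on $\ip Uv$ gives $\E\,\Nn(U)\ge\sqrt{2/\pi}\,\Nn(v)$. This proves (a).
\end{IEEEproof}

\subsection{Proof of Lemma \ref{est}}
\begin{IEEEproof}
The expected number of probes is $\sum_{1\le j<J}2^{-j}q2^j+2^{-J}d\le qJ$. By \eqref{norms}, each takes $\mathcal O(\ell)$ bits in expectation. This gives the costs.

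For the analysis, imagine that all $J$ levels are run. The sequence $(r_j)$ is independent of $M$, so \eqref{comp} telescopes in expectation to $r_J$. Hence $\|\E\hat r-r\|_*\le\zeta$. The vectors $r,r_0,\dots,r_J$ all have dual norm at most $3G$, so we always have
\begin{equation}\label{crude}
\|\hat r\|_*\le24dG .
\end{equation}

\emph{One level.} Fix $1\le j<J$, condition on the earlier levels, and put $w=r-r_{j-1}$ and $k=q2^j$. Decompose each $U_a$ into its component $\gamma_a$ along $w$ and its orthogonal part. (Use any direction if $w=0$.) With $s=(\frac1k\sum_a\gamma_a^2)^{1/2}$,
\[
\frac1k\sum_a\ip w{U_a}U_a-w=(s^2-1)w+\frac{s|w|}{\sqrt k}\,U',
\]
where $U'$ is standard Gaussian in the orthogonal hyperplane. By Jensen's inequality $\E\,\Nn(U')\le\Gamma$. Call the level \emph{good} if
\[
|s^2-1|\le\tfrac122^{-j/2},\qquad\Nn(U')\le3\Gamma\sqrt q,\qquad\max_a\Nn(U_a)\le3\Gamma\sqrt q .
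\]
The norm $\Nn$ is $2\Gamma$-Lipschitz. The chi-square tail bound and Gaussian concentration show that the level fails to be good with probability at most $2e^{-q/32}+(qd+1)e^{-q/2}$. If $C_1$ in \eqref{basic} is large enough, the event $\mathcal E$ that all these levels are good therefore satisfies
\begin{equation}\label{bad}
24dG\;\mathbb P(\mathcal E^c)\le\zeta .
\end{equation}

On a good level $\frac12\le s\le\frac54$, and so
\[
\Nn(\tilde r_j-r)\le\Gamma2^{-j/2}(1+3s)|w|+3\Gamma\sqrt q\,\zeta\le5\Gamma2^{-j/2}s|w|+3\Gamma\sqrt q\,\zeta .
\]
The root mean square of the $Y_a$ differs from $s|w|$ by at most $\zeta$. Consequently
\begin{equation}\label{lam}
\Nn(\tilde r_j-r)\le\lambda_j\le7\Gamma2^{-j/2}|w|+13\Gamma\sqrt q\,\zeta .
\end{equation}
Thus $r$ is feasible in \eqref{decode}. It follows that $p_\theta(r_j)\le\rho$ and $\Nn(r-r_j)\le2\lambda_j$. By Lemma \ref{geom}(b),
\begin{equation}\label{euclid}
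|r-r_j|^2=\ip r{r-r_j}+\ip{r_j}{r_j-r}\le2\rho\,\Nn(r-r_j).
\end{equation}

\emph{All levels.} Put $K=2^{10}\Gamma^2$. We show that on $\mathcal E$, for $0\le j\le J$,
\begin{equation}\label{induct}
\Nn(r-r_j)\le K\rho2^{-j},\qquad|r-r_j|^2\le2K\rho^22^{-j}.
\end{equation}
For $j=0$, we have $|r|^2\le\rho\Nn(r)\le2\Gamma\rho|r|$. Hence $|r|\le2\Gamma\rho$ and $\Nn(r)\le4\Gamma^2\rho$. For $1\le j<J$, the induction hypothesis gives $|w|\le64\Gamma\rho2^{-j/2}$. Also $\sqrt q\,\zeta\le\rho2^{-J}$ by \eqref{basic}. Then \eqref{lam} yields
\[
\Nn(r-r_j)\le(896\Gamma^2+26\Gamma)\rho2^{-j}\le K\rho2^{-j},
\]
and \eqref{euclid} gives the second bound. For $j=J$, both bounds follow from $|r-r_J|\le\zeta\le\rho2^{-J}$.

Summing \eqref{induct} in \eqref{comp} shows that, on $\mathcal E$,
\[
\Nn(\hat r)\le3JK\rho,\qquad|\hat r|\le12\sqrt K\rho\,2^{M/2}.
\]
Take $\kappa=144(J+1)K\Gamma\le C\log^7d$. If $|\alpha|\kappa\rho\le1$, then $\Nn(\alpha\hat r)\le1$ on $\mathcal E$. Lemma \ref{geom}(c) and $\E2^M\le J+1$ give $\E[\Lambda_\theta(\alpha\hat r)\mathbf 1_{\mathcal E}]\le\kappa\alpha^2\rho^2$. On $\mathcal E^c$, use $\Lambda_\theta\le\|\cdot\|_*$, \eqref{crude} and \eqref{bad}. This contributes at most $|\alpha|\zeta$.
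\end{IEEEproof}

\subsection{Proof of Lemma \ref{innov}}
\begin{IEEEproof}
Assumption \ref{a2} gives $B_i(x',x)\le Lh^{1+\nu}$, where $h=\|x'-x\|$. Let $h_0=\sqrt{2\delta/\bar L}$. By \eqref{cons}, $h_0^2\le768\kappa\ell/(nS^3)$. Since $\delta=\varepsilon/(20S)$, the choice of $S$ gives
\[
\frac{Lh_0^{1+\nu}}\delta\le\frac{20n^\nu L}\varepsilon\,(768\kappa\ell)^{\frac{1+\nu}2}(nS)^{-\frac{1+3\nu}2}\le20\sqrt{768/10^6}<1 .
\]
Hence $Lh^{1+\nu}\le\delta(h/h_0)^{1+\nu}\le\delta(1+h^2/h_0^2)$, which is \eqref{upper}.

Now write $x=x_t$, $z=z_{\theta_t}$ and $w=\nabla f_i(x)-\nabla f_i(y)$. Two sampling errors and one readout error give $\|r-w\|_*\le2\sigma+\zeta\le3\sigma$, so $p_{\theta_t}(r)\le p_{\theta_t}(w)+3\sigma$. Put $b=B_i(y,x)+\delta$. Since $\|x-y\|\le\tau$, \eqref{upper} and \eqref{cons} give $b\le\bar L\tau^2$. In particular $s=\sqrt{2b/\bar L}$ belongs to $(0,1]$.

For any $u\in\Omega$, the point $y'=y+s(u-y)$ lies in $\Omega$, and
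\[
0\le B_i(y',x)=B_i(y,x)+B_i(y',y)-s\ip w{u-y}\le b+\frac{\bar Ls^2}2-s\ip w{u-y}.
\]
Thus $\ip w{u-y}\le\sqrt{2\bar Lb}$. Monotonicity of $\nabla f_i$ gives $\ip w{y-z}=-\ip w{x-y}/\tau\le0$. Adding the two inequalities and maximizing over $u$ yields $p_{\theta_t}(w)\le\sqrt{2\bar Lb}\le2\bar L\tau$. This proves \eqref{rho}.
\end{IEEEproof}

\end{document}
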